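\documentclass[10pt,leqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\normset}{\mathcal{N}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\hmax}{h_{\max}}
\newcommand{\emin}{\varepsilon_{\min}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{On the Deviation of Sampled Reward-Balancing Updates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Baroncini, Gharesifard and Notarstefano gave an exponential tail bound for the distance between a reward-balancing process driven by sampled models and the process driven by the true model. We prove their theorem without any probabilistic tool. Its two hypotheses on the control law are the two sides of a single inequality for the reward increment. Summing this inequality confines every trajectory to a box that does not depend on the models. The diameter of the box is smaller than the threshold of the original theorem, so the event estimated there is in fact empty. An example with three states shows that our constant is optimal for the full-output feedback.
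\end{abstract}
\maketitle

\section{Introduction}
\label{sec:intro}
The reward of a discounted Markov decision process (MDP) can be changed in many ways without affecting its optimal policies. The standard family of such changes is the potential-based shaping of Ng et al.~\cite{ng}. Mustafin et al.~\cite{mustafin} turned these transformations into solvers, called \emph{reward-balancing methods}, which shape the reward repeatedly until the best action in every state has reward zero. They obtained geometric error bounds when the model is known, and a sample-complexity bound for one particular update when it is sampled. Baroncini et al.~\cite{bgn} then viewed the reward as the state of a control system and identified a class of feedback laws that work for every sequence of models. Their analysis culminates in a probability bound on the deviation between the sampled and the nominal reward trajectories \cite[Theorem~40]{bgn}, which is the subject of this paper.

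To our knowledge, the argument in \cite{bgn} is the only one available for that bound. It first shows that rewards stay nonpositive, that the output contracts, and that the input decays \cite[Theorems~33 and~34, Lemma~36]{bgn}. It then splits the deviation into a drift and a vector-valued martingale, and treats the latter with a maximal inequality of Pinelis~\cite{pinelis} for $2$-smooth Banach spaces \cite[Lemma~37]{bgn}.

\subsubsection*{Statement of Contributions.}
We replace this chain by one two-sided inequality and one telescoping sum. No bound on the input, decomposition of the deviation, or concentration inequality is needed, and no outside result is invoked. The conclusion is also stronger. It holds surely, for arbitrary sequences of models, and with a threshold equal to $\alpha(1-\gamma)/(1+\gamma)$ times the original one, where $\gamma$ is the discount factor and $\alpha<1$ is the contraction rate. Avoiding the martingale also closes a gap, since \cite[Lemma~37]{bgn} does not hold as stated (see Remark~\ref{rem:martingale}). As a by-product, we recover the description of the normal set in \cite[Theorems~10 and~12]{bgn}.

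Our only tool is that an average lies between its extreme terms. Its use in dynamic programming is classical, as in the bounds of MacQueen~\cite{macqueen} and Porteus~\cite{porteus}. It also appears in the proofs of \cite[Theorems~33 and~34]{bgn}, once for the sign of the reward and once for the output, and the first half of our proof merges those two computations. The new step is to retain both estimates for every action and sum them over time.

\subsubsection*{Organization.}
Sections~\ref{sec:notation} and~\ref{sec:framework} fix the notation and state the problem. Section~\ref{sec:approx} contains the proof and the example. Section~\ref{sec:exact}, which is not needed for the main result, treats the normal set.

\section{Mathematical Notation}
\label{sec:notation}
We follow the conventions of \cite{bgn}. The $i$-th entry of a vector $v$ is $v^i$, and the entry of a matrix $M$ in row $j$ and column $k$ is $M^j_k$. Inequalities between vectors hold entry by entry, $\mathbf{1}_n\in\R^n$ has all entries equal to one, and $\N=\{0,1,\dots\}$. Throughout, $\norm{\cdot}$ is the $\infty$-norm of a vector or the induced norm of a matrix.

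\section{Reward-Balancing Framework}
\label{sec:framework}
\subsection{Dynamics and Control Laws}
We consider $n$ states, $m$ actions and a discount factor $\gamma\in[0,1)$. The actions are partitioned into nonempty sets $\U_1,\dots,\U_n$, where $\U_i$ collects those available in state $i$. The matrix $S\in\R^{m\times n}$ has $S^j_i=1$ if $j\in\U_i$ and $S^j_i=0$ otherwise. A \emph{reward} is a vector $R\in\R^m$, and a \emph{model} is a row-stochastic matrix $F\in\R^{m\times n}$. The \emph{output map} $\hmax:\R^m\to\R^n$ is given by $\hmax^i(R)\coloneqq\max_{j\in\U_i}R^j$.

A control law $h:\R^m\to\R^n$, an initial reward $R_0$ and a sequence of models $\{F_t\}_{t\in\N}$ generate the \emph{trajectory}
\begin{align}\label{eq:dynamics}
    R_{t+1}=R_t+(\gamma F_t-S)\,h(R_t),\qquad y_t=\hmax(R_t).
\end{align}
The purpose of the law is to drive the output $y_t$ to zero. We give a name to the hypotheses imposed on it in \cite[Theorems~34 and~40]{bgn}.

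\begin{definition}[\textbf{Robust control laws}]
Let $\alpha\in[0,1)$. A control law $h$ is $\alpha$-robust if, for every $R\le0$, the input $\Delta=h(R)$ and the output $y=\hmax(R)$ satisfy
\begin{subequations}\label{eq:robust}
\begin{align}
    &0\ge\Delta^i\ge\gamma\Delta^k+R^j,\label{eq:robust_a}\\
    &\Delta^i+\gamma\norm{\Delta}\le y^i+\alpha\norm{y},\label{eq:robust_b}
\end{align}
\end{subequations}
for all states $i,k$ and all $j\in\U_i$.
\end{definition}

\noindent Condition \eqref{eq:robust_a} is written $h(R)\in\mathcal{F}^I(R)$ in \cite{bgn}. The basic example is the \emph{full-output feedback} $h=\hmax$, which is the update used in \cite{mustafin} for sampled models. It is $\gamma$-robust, since $0\ge y^i\ge R^j\ge\gamma y^k+R^j$ and \eqref{eq:robust_b} is an equality.

\subsection{Problem Statement}
\label{subsec:problem}
Let $h$ be $\alpha$-robust and let $R_0\le0$. Let $\{\hat F_t\}_{t\in\N}$ be i.i.d.\ random models with mean $F$ and $\norm{\hat F_t-F}\le\mu$. Starting from $R_0$, the constant model $F$ generates the nominal trajectory $R_t$, and the models $\hat F_t$ generate the sampled trajectory $\hat R_t$. The assertion of \cite[Theorem~40]{bgn} is that
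\begin{align}\label{eq:target}
    \prob\Bigl(\sup_{t\in\N}\norm{\hat R_t-R_t}\ge\varepsilon\Bigr)
    \le2\exp\left(-c\,\frac{(\varepsilon-\emin)^2}{\norm{y_0}^2}\right),
    \qquad\forall\varepsilon\ge\emin,
\end{align}
where
\begin{align*}
    \emin\coloneqq\frac{2(1+\gamma)}{(1-\alpha)(1-\gamma)}\norm{y_0},
    \qquad
    c\coloneqq\frac{(1-\alpha^2)(1-\gamma)^2}{2\mu^2\gamma^2}.
\end{align*}
The right-hand side of \eqref{eq:target} presupposes that $y_0=\hmax(R_0)$ is nonzero.

\section{Approximate-Model Reward-Balancing}
\label{sec:approx}
\subsection{A Model-Independent Bound}
The idea is that, whatever the model, one step of a robust law subtracts from each reward the best reward in the same state, up to an error in $[-\alpha\norm{y_t},0]$.

\begin{theorem}[\textbf{Confinement of trajectories}]\label{th:main}
Let $h$ be $\alpha$-robust, let $R_0\le0$, and set $\rho\coloneqq\frac{\alpha}{1-\alpha}\norm{y_0}$. For every sequence of models, the trajectory \eqref{eq:dynamics} satisfies:
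\begin{enumerate}[label=(\alph*)]
    \item $R_t\le0$ and $\norm{y_t}\le\alpha^t\norm{y_0}$ for all $t\ge0$;
    \item $\norm{R_t-(R_0-Sy_0)}\le\rho$ for all $t\ge1$.
\end{enumerate}
\end{theorem}

\begin{proof}
$(a)$ Suppose that $R_t\le0$, and let $\Delta=h(R_t)$. For all states $i,k$,
\begin{align*}
    -\alpha\norm{y_t}\le y_t^i-\Delta^i+\gamma\Delta^k\le0.
\end{align*}
The left inequality follows from \eqref{eq:robust_b}, since $\Delta^k\ge-\norm{\Delta}$. The right one is \eqref{eq:robust_a} for an action attaining $y_t^i$. Now take any $j\in\U_i$ and average over $k$ with the weights $[F_t]^j_k$. By \eqref{eq:dynamics}, the result is
\begin{align}\label{eq:sandwich}
    -\alpha\norm{y_t}\le R_{t+1}^j-\bigl(R_t^j-y_t^i\bigr)\le0.
\end{align}
The maximum of $R_t^j-y_t^i$ over $j\in\U_i$ is zero, so $-\alpha\norm{y_t}\le y_{t+1}^i\le0$. By induction, (a) and \eqref{eq:sandwich} hold for all $t$.

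$(b)$ For $t\ge1$ and $j\in\U_i$, telescoping gives
\begin{align*}
    R_t^j-\bigl(R_0^j-y_0^i\bigr)
    =\sum_{\tau=0}^{t-1}\bigl(R_{\tau+1}^j-R_\tau^j+y_\tau^i\bigr)-\sum_{\tau=1}^{t-1}y_\tau^i.
\end{align*}
By \eqref{eq:sandwich} and (a), each sum lies between $-(\alpha+\alpha^2+\cdots)\norm{y_0}=-\rho$ and $0$. Their difference therefore lies in $[-\rho,\rho]$.
\end{proof}

\noindent Part (a) is the robust normalization result \cite[Theorem~34]{bgn}. In part (b), neither the center nor the radius of the box depends on the models, and this settles the problem.

\begin{corollary}[\textbf{Sure bound on the deviation}]\label{cor:deviation}
In the setting of Subsection~\ref{subsec:problem}, every realization of the models satisfies
\begin{align}\label{eq:sure}
    \sup_{t\in\N}\norm{\hat R_t-R_t}\le\frac{2\alpha}{1-\alpha}\norm{y_0}.
\end{align}
Thus the two trajectories coincide if $y_0=0$. If $y_0\neq0$, the event in \eqref{eq:target} is empty for every $\varepsilon\ge\emin$, and so \eqref{eq:target} holds.
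\end{corollary}

\begin{proof}
The trajectories agree at $t=0$. Afterwards, by Theorem~\ref{th:main}, both stay within distance $\rho$ of $R_0-Sy_0$, which gives \eqref{eq:sure}. If $y_0\ne0$, then $2\rho<2\norm{y_0}/(1-\alpha)\le\emin$.
\end{proof}

\noindent This completes the proof of \cite[Theorem~40]{bgn}. Independence, unbiasedness and the bound $\mu$ were not used. The reduced threshold $2(1+\gamma)\norm{y_0}/(1-\alpha)$, given in \cite[Remark~41]{bgn} for the full-output feedback, also exceeds $2\rho$, so that refinement is covered as well.

\begin{remark}\label{rem:martingale}
The original argument rests on \cite[Lemma~37]{bgn}, which states that, for square-summable inputs $\Delta_\tau$ not depending on $\hat F_\tau$, the martingale $M_t=\gamma\sum_{\tau<t}(\hat F_\tau-F)\Delta_\tau$ satisfies
\begin{align*}
    \prob\Bigl(\sup_{t}\norm{M_t}\ge\varepsilon\Bigr)
    \le2\exp\left(-\frac{\varepsilon^2}{2\mu^2\gamma^2\sum_\tau\norm{\Delta_\tau}^2}\right).
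\end{align*}
Its proof applies a Euclidean inequality to increments that were bounded only in the $\infty$-norm, and a dependence on $m$ is lost. To see that this matters, take $\gamma>0$, $n=2$ and $m=256$. Let all rows of all the $\hat F_\tau$ be independent and uniform on $\{(1,0),(0,1)\}$, so that $\mu=1$. Let $\Delta_\tau=(0,-1)$ for $\tau<8$ and $\Delta_\tau=0$ afterwards. The entries of $M_8$ are then independent sums of eight independent fair terms $\pm\gamma/2$. For $\varepsilon=4\gamma$, the left-hand side is $1-(1-2^{-7})^{256}\ge1-e^{-2}>0.86$, while the right-hand side is $2/e<0.74$. By Corollary~\ref{cor:deviation}, the validity of \eqref{eq:target} is unaffected.
\end{remark}

\subsection{An Extremal Example}
We show that the constant in \eqref{eq:sure} cannot be lowered for the full-output feedback, even under i.i.d.\ unbiased sampling. Let $h=\hmax$ and $\alpha=\gamma\in(0,1)$. Take three states with $\U_1=\{1\}$, $\U_2=\{2\}$, $\U_3=\{3,4\}$ and, for $\theta\in[0,1]$, set
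\begin{align*}
    F(\theta)=\begin{bmatrix}1&0&0\\0&1&0\\1-\theta&\theta&0\\\theta&1-\theta&0\end{bmatrix},
    \qquad
    R_0=\begin{bmatrix}0\\-1\\0\\-1/(1-\gamma)\end{bmatrix}.
\end{align*}
Then $\norm{y_0}=1$. Along any sequence of models $F(\theta_t)$ we have $R_t^1=0$, $R_t^2=-\gamma^t$ and
\begin{align*}
    R_t^3-R_t^4=\frac1{1-\gamma}+\sum_{\tau=0}^{t-1}(1-2\theta_\tau)\gamma^{\tau+1}\ge1.
\end{align*}
In particular $R_t^3=y_t^3\to0$. Let the $\theta_t$ be i.i.d.\ Bernoulli variables with mean $p\in(0,1)$, so that the nominal model is $F(p)$. With probability $p^T>0$ the first $T$ of them equal one, and in that case
\begin{align*}
    \lim_{t\to\infty}\bigl(\hat R_t^4-R_t^4\bigr)
    =2\sum_{\tau=0}^\infty(\theta_\tau-p)\gamma^{\tau+1}
    \ge\frac{2\gamma}{1-\gamma}\bigl(1-\gamma^T-p\bigr).
\end{align*}
Hence any level below $2\gamma/(1-\gamma)$ is exceeded with positive probability when $p$ is small enough.

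\section{Exact-Model Reward-Balancing}
\label{sec:exact}
Theorem~\ref{th:main} also gives a short route to \cite[Theorems~10 and~12]{bgn}. Fix a model $F$ and put $B\coloneqq\gamma F-S$. The group $\R^n$ acts on rewards by $R\mapsto R+B\Delta$. A policy $\pi$ picks one action from each $\U_i$, and $\Pi\in\{0,1\}^{n\times m}$ denotes the matrix selecting these actions, so that $\Pi S=I_n$. Its value is
\begin{align*}
    V_\pi(R)\coloneqq(I_n-\gamma\Pi F)^{-1}\Pi R=\sum_{t=0}^\infty(\gamma\Pi F)^t\,\Pi R.
\end{align*}
Let $V_*(R)$ be the entrywise maximum of $V_\pi(R)$ over all policies, and call $\pi$ optimal if $V_\pi(R)=V_*(R)$. Since $\Pi B=-(I_n-\gamma\Pi F)$, we have the shaping identities of \cite{ng},
\begin{align}\label{eq:shaping}
    V_\pi(R+B\Delta)=V_\pi(R)-\Delta,\qquad V_*(R+B\Delta)=V_*(R)-\Delta.
\end{align}
The \emph{normal set} is $\normset\coloneqq\{R:\hmax(R)=0\}$.

\begin{corollary}[\textbf{Structure of the normal set}]
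The following statements hold.
\begin{enumerate}[label=(\alph*)]
    \item $\normset$ is the union of the sets $\normset_\pi\coloneqq\{R\le0:\Pi R=0\}$, and $\pi$ is optimal for $R\in\normset$ if and only if $R\in\normset_\pi$.
    \item The orbit of any $R$ meets $\normset$ at exactly one point, namely $\mathcal{P}(R)\coloneqq R+BV_*(R)$. Moreover, $R\in\normset$ if and only if $V_*(R)=0$.
    \item $\R^m$ is homeomorphic to $\normset\times\R^n$, and $\mathcal{P}:\R^m\to\normset$ is a trivial principal $\R^n$-bundle.
\end{enumerate}
\end{corollary}

\begin{proof}
$(a)$ The union restates the definition of $\normset$. For $R\in\normset$ we have $V_\pi(R)\le0$, with equality exactly when $\Pi R=0$, and some policy achieves equality. Thus $V_*=0$ on $\normset$, and the optimal policies are as claimed.

$(b)$ Since $B\mathbf{1}_n=-(1-\gamma)\mathbf{1}_m$, each orbit contains a nonpositive reward. Run the full-output feedback from it with the constant model $F$. The trajectory stays in the orbit, which is a closed affine subspace. By Theorem~\ref{th:main} it is bounded and $y_t\to0$, so it has an accumulation point $R+B\Delta\in\normset$. For any point $R+B\Delta\in\normset$, equation \eqref{eq:shaping} and $V_*|_{\normset}=0$ force $\Delta=V_*(R)$. In particular, $V_*(R)=0$ implies $R=\mathcal{P}(R)\in\normset$.

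$(c)$ Each entry of $V_*$ is a maximum of finitely many linear functions. Hence $R\mapsto(\mathcal{P}(R),-V_*(R))$ is continuous. By (b) and \eqref{eq:shaping}, it has the continuous inverse $(\bar R,\Delta)\mapsto\bar R+B\Delta$ on $\normset\times\R^n$, and it turns the group action into translation of the second factor. It is therefore an equivariant global trivialization.
\end{proof}

\end{document}
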